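# Sharp Iteration Bounds for Nonconvex Sorted $\ell_1$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex sorted $\ell_1$ penalty promotes sparsity by giving the smallest weights to the largest components. Huang, Shi and Yan proved that iteratively reweighted $\ell_1$ minimization for this penalty reaches a local minimizer in at most $n!$ steps. We show that $n!$ is attained, and that a polynomial bound holds once the condition number $\kappa$ of the loss is taken into account. With a rule for ties and an exact stopping test, the worst-case number of steps for evenly spaced weights is $\Theta(\kappa n^3)$, for $\kappa$ between a constant and $2^{\Omega(n)}$. For arbitrary weights we give a bound that depends only on $\kappa$ and the shape of the weights. For the trimmed lasso with $K$ unpenalized components it is $O(\kappa^2K^3\log(2\kappa K))$, whatever the dimension, the data and the starting point. The upper bounds need only restricted strong convexity, so they apply to compressed sensing.

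**Keywords:** iteratively reweighted $\ell_1$ minimization, iteration complexity, local minimizer, nonconvex optimization, sparse approximation.

## 1 Introduction

In sparse approximation one seeks a vector $u\in\mathbb R^n$ with few nonzero components that explains measurements $b\approx Au$. Penalizing the $\ell_1$ norm gives a convex problem, but it shrinks large components as much as small ones. To reduce this effect, Huang, Shi and Yan [7] fix weights $0\le\lambda_1\le\dots\le\lambda_n$ and solve

$$\min_u\ E(u):=L(u)+\sum_{i=1}^n\lambda_i|u|_{[i]},\tag{1.1}$$

where $L$ is a convex loss and $|u|_{[1]}\ge\dots\ge|u|_{[n]}$ are the sorted magnitudes.

Their reweighted method alternates between sorting the current vector and solving a weighted $\ell_1$ problem. It stops at a local minimizer after finitely many steps [7, Theorem 2], because none of the $n!$ permutations is used twice. We determine how many steps are really needed. Assume that the weights are finite and not all equal, and put

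$$K=\#\{i:\lambda_i<\lambda_n\},\qquad \delta=\min\{\lambda_{i+1}-\lambda_i:\lambda_{i+1}>\lambda_i\},\qquad D=\delta^{-2}\sum_{i=1}^n(\lambda_n-\lambda_i)^2 .$$

Call the weights *simple* if $\lambda_1<\dots<\lambda_{K+1}$. Let $\kappa$ be the restricted condition number of $L$ defined in Section 4. Our contributions are as follows.

- We break ties by the gradient and stop at the first local minimizer. The method then takes at most $16\kappa D+2$ steps for simple weights, and $O(\kappa^2DK^2\log(2\kappa K))$ steps for all weights (Theorem 1). Neither bound involves $n$, the size of the data, or the starting point.
- We verify the assumptions, with $\kappa=3$, for underdetermined least squares under a restricted isometry condition (Corollary 1).
- We show that some assumption on the loss is necessary. For any strictly increasing weights, there is a smooth convex loss on which the method visits all $n!$ permutations (Theorem 2).
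- We show that the first bound is sharp in both parameters. For simple weights with comparable gaps, the worst case is $\Theta(\kappa K^3)$ over an exponentially wide range of $\kappa$ (Theorem 3).

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. Absolute values, minima and inequalities of vectors are componentwise. The vector $v_S$ equals $v$ on $S$ and vanishes elsewhere. Logarithms are natural. The Bregman distance of $L$ is

$$B(v,u)=L(v)-L(u)-\langle\nabla L(u),v-u\rangle .$$

### 1.2 Organization

Section 2 reviews earlier work. Section 3 gives a test for local minimizers. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2 Previous Works

The closest result is [7, Theorem 2]. It allows any convex loss and gives the bound $n!$. Finite termination by counting convex pieces is also classical for polyhedral difference-of-convex (DC) programs [12]. Alternating minimization for the trimmed lasso, a special case of (1.1), is studied in [4].

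A second group of results is asymptotic or approximate. Subsequential convergence to directional stationary points is proved in [10, 11]. Dao and Tam [6] prove local convergence of proximal methods for minima of convex functions. Li and Pong [9] obtain local linear rates from Kurdyka–Łojasiewicz exponents. For the DC algorithm, a stationarity measure decays like $N^{-1/2}$ after $N$ steps, with a constant that depends on the initial objective gap [1]. Our descent inequality (4.3) is of the standard type used there. Zhang [17] bounds the statistical error of multi-stage convex relaxation after each stage. To our knowledge, no earlier result gives a data-independent polynomial bound for reaching an exact local minimizer of (1.1), or a matching lower bound.

We borrow several ideas. The geometric decay in Lemma 4 follows the analysis of fully corrective greedy methods [13]. Using such decay to settle one variable permanently is the idea of Ye's bound for policy iteration [16]. The sparsity estimate in Corollary 1 is the usual Lasso argument [5]. The lower bounds use smooth convex interpolation [14]. The superposition of periodic motions in Theorem 3 is modelled on Assouad's embedding of snowflake metrics [2].

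## 3 Nonconvex Sorted $\ell_1$ Minimization

Let $\mathcal W$ be the set of rearrangements of $\lambda$, and let $E_w(u)=L(u)+\langle w,|u|\rangle$. By the rearrangement inequality, $E=\min_{w\in\mathcal W}E_w$. Throughout, $L$ is convex and differentiable, and every $E_w$ has a minimizer. The main families of weights in [7] have the following parameters.

- Two-level weights, $\lambda_1=\dots=\lambda_K<\lambda_{K+1}=\dots=\lambda_n$, have $D=K$. The case $\lambda_1=0$ is the trimmed lasso, which is the penalty behind iterative support detection [15].
- Evenly spaced weights are simple, with $K=n-1$ and $D\le n^3/3$.
- The multi-level weights in the experiments of [7] grow geometrically by a total factor of at most $e^r$ and are then constant. They are simple, with $D\le e^{2r}K^3$.

A vector $u$ minimizes $E_w$ if and only if

$$|\nabla L(u)|\le w\quad\text{and}\quad\nabla_iL(u)=-w_i\operatorname{sign}(u_i)\ \text{ whenever }u_i\ne0 .\tag{3.1}$$

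In that case

$$E_w(v)-E_w(u)\ge B(v,u)\quad\text{for all }v.\tag{3.2}$$

Given $u$, order the indices by decreasing $|u_i|$. Break ties by decreasing $|\nabla_iL(u)|$, and remaining ties by index. Let $w(u)$ assign $\lambda_1,\dots,\lambda_n$ in this order, so that $E(u)=E_{w(u)}(u)$. The criterion in [7, Lemma 2] examines every valid sorting of $u$. This single sorting is enough.

**Lemma 1.** *A vector $u$ is a local minimizer of $E$ if and only if it minimizes $E_{w(u)}$.*

*Proof.* The function $E$ is a minimum of finitely many continuous convex functions. Hence $u$ is a local minimizer exactly when it minimizes every $E_w$ with $E_w(u)=E(u)$. These $w$ arise from $w(u)$ by permuting weights within groups of equal $|u_i|$.

Suppose that (3.1) holds for $w(u)$. Along a group of equal nonzero magnitudes, the weights are nondecreasing, the numbers $|\nabla_iL(u)|$ are nonincreasing, and the two coincide. So the weights are constant on the group. In the group of zeros, the largest $|\nabla_iL(u)|$ is at most the smallest weight. Thus (3.1) survives every permutation within groups. ∎

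## 4 Iteratively Reweighted $\ell_1$ Minimization

> **Algorithm 1.** Choose $u^0$. For $l=0,1,\dots$:
>
> 1. Set $w^l=w(u^l)$. If $(u^l,w^l)$ satisfies (3.1), stop.
> 2. Let $u^{l+1}$ be a minimizer of $E_{w^l}$.

Let $N$ be the number of weighted $\ell_1$ problems solved. For $l<N$ we have

$$E(u^l)>\min E_{w^l}\ge E(u^{l+1}).\tag{4.1}$$

So $w^0,\dots,w^{N-1}$ are distinct and $N\le n!$. By Lemma 1, $u^N$ is a local minimizer.

**Remark 1.** This is a run of [7, Algorithm 1] with a particular choice among ties and an earlier stop. The earlier stop is needed for any polynomial bound. The original rule continues until every sorting of the output has been used. For distinct weights and an $s$-sparse output, that takes at least $(n-s)!$ steps.

We use two assumptions, with constants $L_c\ge\mu>0$, and put $\kappa=L_c/\mu$.

- **(A1)** $|\nabla_iL(u+te_i)-\nabla_iL(u)|\le L_c|t|$ for all $u$, $t$ and $i$.
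- **(A2)** $B(v,u)\ge\frac\mu2\|v-u\|^2$ for all $u,v\in\bigcup_{w\in\mathcal W}\operatorname{argmin}E_w$.

A strongly convex loss with Lipschitz gradient satisfies both, with $\kappa$ its usual condition number. Assumption (A1) gives

$$\frac{\|\nabla L(v)-\nabla L(u)\|_\infty^2}{2L_c}\le B(v,u)\le\frac{L_c}2\|v-u\|_1^2 .\tag{4.2}$$

For the left inequality, take a coordinate gradient step of size $1/L_c$ from $v$ on the nonnegative function $B(\cdot,u)$. For the right one, write $v-u$ as a convex combination of the vectors $\pm\|v-u\|_1e_i$ and use convexity of $B(\cdot,u)$.

Let $g^l=|\nabla L(u^l)|$ and let $S_l$ be the support of $u^l$. By (3.1), for $l\ge1$ we have $g^l\le w^{l-1}$, with equality on $S_l$. The proof of the theorem rests on three lemmas. The first shows that, after one step, the remaining decrease is bounded independently of the data.

**Lemma 2.** *Under (A1), for $0\le l<N$,*

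$$E(u^l)-E(u^{l+1})\ge\frac{\|g^l-g^{l+1}\|_\infty^2}{2L_c}.\tag{4.3}$$

*Under (A2), if $N\ge1$, then $E(u^1)-E(u^N)\le D\delta^2/\mu$.*

*Proof.* By (3.2), the decrease in (4.3) is at least $B(u^l,u^{l+1})$. Now apply (4.2).

For the second claim put $r=\|u^1-u^N\|$. Since $u^1$ minimizes $E_{w^0}$, (3.2) and (A2) give

$$\begin{aligned}
E(u^1)-E(u^N)&\le E_{w^N}(u^1)-E_{w^N}(u^N)\\
&=E_{w^0}(u^1)-E_{w^0}(u^N)+\langle w^N-w^0,|u^1|-|u^N|\rangle\\
&\le-\tfrac\mu2r^2+\|w^N-w^0\|\,r\ \le\ \frac{\|w^N-w^0\|^2}{2\mu}.
\end{aligned}$$

The vectors $\lambda_n\mathbf 1-w^0$ and $\lambda_n\mathbf 1-w^N$ are nonnegative, and each has squared norm $D\delta^2$. Hence $\|w^N-w^0\|^2\le2D\delta^2$. ∎

Call step $l$, for $1\le l<N$, *long* if $\|g^l-g^{l+1}\|_\infty\ge\delta/2$, and *short* otherwise. Lemma 2 limits the number of long steps. A short step may decrease $E$ by an arbitrarily small amount, so it needs a different argument.

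**Lemma 3.** *Let step $l$ be short.*

1. *We have $w^l=w^{l-1}$ on $S_l$.*
2. *We have $|S_l|<K$. With $\theta_l=\lambda_{|S_l|+1}$ and $\gamma_l=\|g^l\|_\infty-\theta_l$,*
$$0<\gamma_l\le\|g^l-g^{l+1}\|_\infty<\delta/2 .$$
3. *If step $l+1$ is also short, then $\theta_{l+1}=\theta_l$ and $\min(w^{l+1},\theta_l)=\min(w^l,\theta_l)$.*

*Proof.* Part 1: If $w^l_i<w^{l-1}_i$ for some $i\in S_l$, then $g^l_i-g^{l+1}_i\ge w_i^{l-1}-w_i^l\ge\delta$, and the step is long. So $w^l\ge w^{l-1}$ on $S_l$. But $w^l$ places the $|S_l|$ smallest weights on $S_l$, so equality holds.

Part 2: By Part 1, the pair $(u^l,w^l)$ satisfies (3.1) on $S_l$. The algorithm has not stopped, so $g^l_i>w^l_i$ for some $i\notin S_l$. Let $j$ be the first index outside $S_l$ in the order defining $w^l$. Then

$$g^l_j\ge g^l_i>w_i^l\ge w^l_j=\theta_l .$$

On $S_l$ we have $g^l=w^l\le\theta_l$. Therefore $\|g^l\|_\infty=g^l_j$ and $\gamma_l>0$. Since $g_j^{l+1}\le\theta_l$, we get $\gamma_l\le g^l_j-g^{l+1}_j$. Finally, $\theta_l<g^l_j\le\lambda_n$ gives $|S_l|<K$.

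Part 3: The numbers $\theta_l+\gamma_l$ and $\theta_{l+1}+\gamma_{l+1}$ differ by less than $\delta/2$, and so do $\gamma_l$ and $\gamma_{l+1}$. Hence $|\theta_l-\theta_{l+1}|<\delta$, which forces equality. The entries of $w^{l+1}$ below $\theta_l$ lie in $S_{l+1}$, where $w^{l+1}=w^l$. Both vectors have the same number of entries below $\theta_l$, and the claim follows. ∎

**Lemma 4.** *Suppose that steps $l_0,\dots,l_1$ are all short. If the weights are simple, then $l_1=l_0$. For arbitrary weights, under (A1) and (A2),*

$$l_1-l_0\le KH,\qquad\text{where }H=\lceil4\kappa K\log(2\kappa K)\rceil .$$

*Proof.* All iteration indices below lie in $[l_0,l_1]$. By Lemma 3, $\theta=\theta_l$ and $\bar w=\min(w^l,\theta)$ do not depend on $l$. Put $F=L+\langle\bar w,|\cdot|\rangle$. On $S_l$ we have $\bar w=w^l=w^{l-1}$, and off $S_l$ we have $\bar w=\theta$. Hence $F(u^l)=E(u^l)$, and (3.1) gives, for every $v$,

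$$\begin{aligned}
F(v)-F(u^l)&=B(v,u^l)+\sum_i\big(\nabla_iL(u^l)v_i+\bar w_i|v_i|\big)\\
&\ge B(v,u^l)-\gamma_l\|v_{S_l^c}\|_1 .
\end{aligned}\tag{4.4}$$

Part 1: Let the weights be simple. Then $S_l=\{i:\bar w_i<\theta\}$ for every $l$. If $l_1>l_0$, then (4.4) gives $E(u^{l_0+1})\ge E(u^{l_0})$, contradicting (4.1).

Part 2: For arbitrary weights, we first show that $\gamma_l$ decays. Let $j\ge l$ and $r=\|u^j-u^l\|$. Since $|S_j|<K$, (4.4) and (A2) give

$$0\le E(u^l)-E(u^j)\le\gamma_l\sqrt K\,r-\tfrac\mu2r^2 .$$

With $\Delta_l=E(u^l)-E(u^{l_1})$, it follows that

$$\|u^j-u^l\|\le\frac{2\sqrt K\gamma_l}\mu,\qquad\Delta_l\le\frac{K\gamma_l^2}{2\mu}.\tag{4.5}$$

For $l<l_1$, (4.3) and Lemma 3 give

$$\Delta_l-\Delta_{l+1}\ge\frac{\gamma_l^2}{2L_c}\ge\frac{\Delta_l}{\kappa K}.\tag{4.6}$$

Now suppose that $j=l+H<l_1$. Then

$$\gamma_j^2\le2L_c\Delta_j\le\kappa K\,e^{-H/(\kappa K)}\gamma_l^2\le\frac{\gamma_l^2}{16\kappa^3K^3}.$$

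By (4.5), all of $u^j,\dots,u^{l_1}$ lie within distance $\gamma_l/(2L_cK)$ of $u^j$.

Part 3: We show that a new index has entered the support for the rest of these steps. Let $v=(u^j)_{S_l}$. By (4.4), $F(v)\ge F(u^l)$. In the identity (4.4) written at $u^j$, every term of the sum vanishes for this $v$. Using (4.6) and (4.2), we obtain

$$\frac{\gamma_l^2}{2L_c}\le F(u^l)-F(u^j)\le F(v)-F(u^j)=B(v,u^j)\le\frac{L_c}2\|(u^j)_{S_l^c}\|_1^2 .$$

So some $i\notin S_l$ has $|u^j_i|\ge\gamma_l/(L_cK)$. By Part 2, this index belongs to all of $S_j,\dots,S_{l_1}$.

If $l_1-l_0>KH$, apply this with $l=l_0,\ l_0+H,\dots,l_0+(K-1)H$. We obtain $K$ distinct indices in $S_{l_1}$, contradicting $|S_{l_1}|<K$. ∎

**Theorem 1.** *Assume (A1) and (A2). From every starting point, Algorithm 1 stops at a local minimizer of $E$ after $N$ steps, where*

$$N\le16\kappa D+2\qquad\text{for simple weights,}$$

$$N\le(8\kappa D+1)\big(K\lceil4\kappa K\log(2\kappa K)\rceil+2\big)\qquad\text{for all weights.}$$

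*Proof.* We may assume $N\ge1$. Let $N_{\rm long}$ be the number of long steps. By Lemma 2,

$$N_{\rm long}\le\frac{8L_c\,(E(u^1)-E(u^N))}{\delta^2}\le8\kappa D .$$

The short steps form at most $N_{\rm long}+1$ runs. By Lemma 4, each run has one step for simple weights and at most $KH+1$ steps in general. Counting step $0$ as well, we get $N\le2(N_{\rm long}+1)$ and $N\le(N_{\rm long}+1)(KH+2)$, respectively. ∎

**Remark 2.** For simple weights, (A2) was used only to bound the total decrease. So (A1) alone gives $N\le2+16L_c(E(u^1)-\inf E)/\delta^2$. This covers least squares with arbitrary $A$ and $b$.

Assumption (A2) concerns only solutions of weighted $\ell_1$ problems. In compressed sensing these solutions are sparse.

**Corollary 1.** *Let $L(u)=\frac12\|Au-b\|^2$ with $b=Au^\dagger+\eta$, where $u^\dagger$ is $k$-sparse and $\|A^T\eta\|_\infty\le\lambda_n/2$. Put $r=k+K$, and suppose that*

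$$\tfrac12\|v\|^2\le\|Av\|^2\le\tfrac32\|v\|^2\quad\text{for all }1600r\text{-sparse }v.$$

*Then Theorem 1 holds with $\kappa=3$. In particular, $N\le48D+2$ for simple weights and $N=O(K^3\log(2K))$ for two-level weights.*

*Proof.* Each $E_w$ is convex, piecewise quadratic and bounded below, so it has a minimizer. Assumption (A1) holds with $L_c=3/2$.

Let $u$ minimize $E_w$. Put $h=u-u^\dagger$ and $S=\operatorname{supp}u^\dagger\cup\{i:w_i<\lambda_n\}$, so that $|S|\le r$. Since $A^TAh=\nabla L(u)+A^T\eta$, (3.1) gives

$$\|Ah\|^2\le\tfrac32\lambda_n\|h_S\|_1-\tfrac12\lambda_n\|h_{S^c}\|_1 .\tag{4.7}$$

Thus $\|h\|_1\le4\sqrt r\|h\|$. Split $h$ into pieces $h^0,h^1,\dots$ of $1600r$ entries each (the last may have fewer), in order of decreasing magnitude. Then $\sum_{j\ge1}\|h^j\|\le\|h\|_1/(40\sqrt r)\le\|h\|/10$, and

$$\|Ah\|\ge\big(0.9\sqrt{1/2}-0.1\sqrt{3/2}\big)\|h\|\ge\|h\|/2 .$$

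Together with (4.7), this yields $\|Ah\|^2\le9\lambda_n^2r$.

Every $i\in\operatorname{supp}u\setminus S$ has $|(A^TAh)_i|\ge\lambda_n/2$. Any set $I$ of at most $1600r$ such indices therefore satisfies $|I|\lambda_n^2/4\le\frac32\|Ah\|^2$, that is, $|I|\le54r$. So $u$ is $55r$-sparse, and (A2) holds with $\mu=1/2$. ∎

A normalized Gaussian matrix with $O(r\log n)$ rows satisfies the isometry condition with high probability [3].

## 5 Lower Bounds

We now build losses on which the method follows a prescribed path of permutations. The starting point is the minimizer of $L+\omega\|\cdot\|_1$, as suggested in [7], with $\omega>0$ fixed in advance. We call it the *$\ell_1$ start*. No tie will affect the weights, so the lower bounds also hold for the algorithm exactly as stated in [7].

Let $q=K+1$, and assume

$$\delta\le\lambda_{i+1}-\lambda_i\le\rho\delta\qquad(1\le i\le K).\tag{5.1}$$

Dividing $L$, $\lambda$ and $\omega$ by $\delta$, we may take $\delta=1$.

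Partition $\{1,\dots,q\}$ into intervals, called *blocks*. A *ranking* is a permutation $\pi$ that maps each block to itself. We view it as a vector in $\mathbb R^q$ and write $\lambda_\pi=(\lambda_{\pi_1},\dots,\lambda_{\pi_q})$. A vector $x$ *agrees* with $\pi$ if $x_i\le x_j$ whenever $i$ and $j$ share a block and $\pi_i<\pi_j$. It is *centered* if it sums to zero on each block. We write $\tilde x$ for $x$ with its block means subtracted.

We need two elementary facts. First, if $x$ agrees with $\pi$ and $\pi'$ is any ranking, then

$$\langle x,\lambda_\pi-\lambda_{\pi'}\rangle=\sum_{j=1}^{K}(\lambda_{j+1}-\lambda_j)\Big(\sum_{\pi_i>j}x_i-\sum_{\pi_i'>j}x_i\Big)\ge\langle x,\pi-\pi'\rangle\ge0,\tag{5.2}$$

because each large bracket is nonnegative. If $x$ is also centered, averaging over $\pi'$ gives $\langle x,\lambda_\pi\rangle\ge\langle x,\pi\rangle\ge0$.

Second, let $\hat\pi$ be a *neighbor* of $\pi$, obtained by exchanging two consecutive ranks in a block. Let $y=(1-\sigma)\pi+\sigma\hat\pi$ with $0\le\sigma\le\frac12$. Then $y$ agrees with $\pi$. All rankings have the same norm, and distinct ones are at squared distance at least $2$. Hence, for every ranking $\pi'\ne\hat\pi$,

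$$\langle y,\pi-\pi'\rangle=\frac{1-\sigma}2\|\pi-\pi'\|^2+\frac\sigma2\big(\|\hat\pi-\pi'\|^2-2\big)\ge\frac14\|\pi-\pi'\|^2 .\tag{5.3}$$

Also $\langle\tilde y,\pi\rangle=\|\tilde\pi\|^2-\sigma$.

**Lemma 5.** *Let $T\ge1$ and $\Gamma\ge1$. Let $\pi^0,\dots,\pi^{T+1}$ be rankings, and let $x^0,\dots,x^T$ be centered vectors such that $x^t$ agrees with both $\pi^t$ and $\pi^{t+1}$. Suppose that, for $0\le s,t\le T$,*

- *(a) $\|\pi^{t+1}-\pi^t\|\le2$;*
- *(b) $\langle x^s,\pi^s-\pi^t\rangle\ge s-t$ if $t<s$;*
- *(c) $\|x^s-x^t\|^2\le\Gamma|s-t|$;*
- *(d) $\langle x^t,\pi^t\rangle\ge T$ and $\|x^t\|^2\le\Gamma T$.*

*Then there is a strongly convex loss with Lipschitz gradient and condition number at most $99\rho^2\Gamma$ for which $N\ge T+1$ from the $\ell_1$ start.*

*Proof.* We use the interpolation theorem of [14]. Given finitely many triples $(a^t,\xi^t,\chi_t)$, there is a convex function $\chi$ on $\mathbb R^q$ with $M$-Lipschitz gradient, $\chi(a^t)=\chi_t$ and $\nabla\chi(a^t)=\xi^t$, provided that for all $s,t$

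$$G(t,s):=\chi_t-\chi_s-\langle\xi^s,a^t-a^s\rangle\ge\frac{\|\xi^t-\xi^s\|^2}{2M}.\tag{5.4}$$

Part 1: We choose the data. Put $a^t=\lambda_{\pi^t}$ and $d^t=a^{t+1}-a^t$, so that $\|d^t\|\le2\rho$. For $0\le t\le T$ set

$$\xi^t=10\rho^2x^t+d^t,\qquad\chi_t=5\rho^2t .$$

Add one more triple, $a^{-1}=\omega\mathbf 1$, $\xi^{-1}=\varepsilon\pi^0$, $\chi_{-1}=-2\rho^2T$, with $\varepsilon>0$ small.

Let $s,t\ge0$ and $\tau=|s-t|\ge1$. Since $|\langle d^s,a^t-a^s\rangle|\le4\rho^2\tau$, (5.2) and (b) give

$$G(t,s)\ge5\rho^2(t-s)+10\rho^2\max(s-t,0)-4\rho^2\tau=\rho^2\tau .$$

By (c), $\|\xi^t-\xi^s\|\le14\rho^2\sqrt{\Gamma\tau}$.

For pairs involving the index $-1$, note that $\langle\xi^t,\mathbf 1\rangle=0$ and $\langle d^t,a^t\rangle=-\frac12\|d^t\|^2\ge-2\rho^2$. Also $\langle x^t,a^t\rangle\ge T$ by (d). Therefore

$$G(-1,t)\ge-2\rho^2T-5\rho^2T+10\rho^2T-2\rho^2\ge\rho^2T .$$

For small $\varepsilon$ we also have $G(t,-1)\ge\rho^2T$ and $\|\xi^t-\xi^{-1}\|\le14\rho^2\sqrt{\Gamma T}$. So (5.4) holds with $M=98\rho^2\Gamma$.

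Part 2: We define the loss. Let $\psi=\chi+\frac12\|\cdot\|^2$. Its convex conjugate $\psi^*$ is $(1+M)^{-1}$-strongly convex and has $1$-Lipschitz gradient. For $u=(u',u'')\in\mathbb R^q\times\mathbb R^{n-q}$ put

$$L(u)=\psi^*(\zeta-u')+\tfrac12\|u''\|^2 .$$

The condition number is at most $1+M\le99\rho^2\Gamma$. Choose $\zeta$ constant on blocks, with large and widely separated values. We can then ensure that each vector $\zeta-\nabla\psi(a^t)$, $-1\le t\le T$, is positive, and that its entries in earlier blocks exceed those in later blocks.

Define $u^{t+1}=(\zeta-\nabla\psi(a^t),0)$. Then $\nabla L(u^{t+1})=(-a^t,0)$. By (3.1), $u^0$ is the $\ell_1$ start, and for $t\ge0$ the vector $u^{t+1}$ is the unique minimizer for the weights $(a^t,\lambda_n\mathbf 1)$. Moreover,

$$\nabla\psi(a^{-1})=\omega\mathbf 1+\varepsilon\pi^0,\qquad\nabla\psi(a^t)=10\rho^2x^t+a^{t+1}\quad(t\ge0).$$

Within each block, $\nabla\psi(a^t)$ thus increases strictly with the rank $\pi^{t+1}$. So $w(u^{t+1})=(a^{t+1},\lambda_n\mathbf 1)$, and the $u^t$ are the iterates of the method.

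By (b), the vectors $a^0,\dots,a^T$ are distinct, and $a^0\ne\omega\mathbf 1$. Hence the stopping test fails at $u^0,\dots,u^T$. ∎

**Theorem 2.** *Let $n\ge3$ and $\lambda_1<\dots<\lambda_n$. There is a strongly convex loss with Lipschitz gradient for which $N=n!$ from the $\ell_1$ start.*

*Proof.* Condition (5.1) holds for some $\rho$. Use a single block and put $T=n!-1$. All permutations can be listed as $\pi^0,\dots,\pi^T$ so that consecutive ones are neighbors [8]. Set $\pi^{T+1}=\pi^T$ and $x^t=T(\tilde\pi^t+\tilde\pi^{t+1})$.

Condition (a) is clear. By (5.3), $\langle x^s,\pi^s-\pi^t\rangle\ge T$ for $t<s<T$. For $s=T$ this inner product equals $T\|\pi^T-\pi^t\|^2\ge 2T$. So (b) holds. Also $\langle x^t,\pi^t\rangle\ge T(2\|\tilde\pi^t\|^2-1)\ge T$. The remaining conditions hold for large $\Gamma$. Lemma 5 gives $N\ge n!$, and (4.1) gives $N\le n!$. ∎

**Remark 3.** Replacing $L(u)$ by $L(tu)/t$ rescales the iterates and multiplies both $L_c$ and $\mu$ by $t$. So a bound on only one of these constants cannot improve on $n!$.

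Any two rankings are joined by $O(K^2)$ exchanges of consecutive ranks. Even so, a well-conditioned loss can force order $K^3$ steps.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Assume (5.1), $K\ge80$ and $C\rho^2\le\kappa\le2^{K/36}$. Let $N^*$ be the largest number of steps of Algorithm 1, over all starting points and all losses satisfying (A1) and (A2) with $L_c/\mu\le\kappa$. Then*

$$c\rho^{-2}\kappa K^3\le N^*\le16\rho^2\kappa K^3+2 .$$

*The lower bound is reached from the $\ell_1$ start by a strongly convex loss whose usual condition number is at most $\kappa$.*

*Proof.* The upper bound follows from Theorem 1, since $D\le\rho^2K^3$. For the lower bound we run several "clocks" at different speeds on disjoint sets of coordinates.

Part 1: The clocks. Fix an integer $\nu\ge0$ and a power of two $p\ge2$ with $18\nu+20p\le q$. Define $J$ by $2^J=2^\nu p$. For $0\le k\le J$ put

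$$\alpha_k=\min(2^k,2^\nu),\qquad r_k=2^k/\alpha_k .$$

Clock $k$ is a sequence $z_k(0),z_k(1),\dots$ of rankings of its own coordinates, in which consecutive terms are neighbors. We extend $z_k$ affinely between integers.

For $k<J$, the clock has two blocks of $8r_k+1$ coordinates each. In each block one coordinate is marked, and the others keep their relative order. The pair of positions of the marked coordinates travels around the boundary of the square $[0,8r_k]^2$ in unit steps. Moving a marked coordinate by $i$ places contributes $i^2+i$ to the squared distance. So for integers with $d=|j-j'|\le8r_k$, and for all real $\varphi,\varphi'\ge0$,

$$\|z_k(j)-z_k(j')\|^2\ge\tfrac12d^2+d,\qquad\|z_k(\varphi)-z_k(\varphi')\|^2\le\min\{2|\varphi-\varphi'|^2,\,256r_k^2\}.\tag{5.5}$$

Clock $J$ has one block of $2p$ coordinates. The $p$ coordinates with the lowest initial ranks pass the other $p$, one at a time, starting with the highest. This takes $p^2$ exchanges. For integers with $d=|j-j'|\ge2p$, and for all real $\varphi,\varphi'\in[0,p^2]$,

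$$\|z_J(j)-z_J(j')\|^2\ge\tfrac12pd,\qquad\|z_J(\varphi)-z_J(\varphi')\|^2\le2p|\varphi-\varphi'| .\tag{5.6}$$

For the first inequality, at most $d/p+2\le2d/p$ coordinates move up, by a total of $d$ places, and Cauchy–Schwarz applies. For the second, the difference has $\ell_\infty$ norm at most $p$ and $\ell_1$ norm at most $2|\varphi-\varphi'|$.

The clocks use at most $18\sum_{k<J}r_k+2p\le18\nu+20p$ coordinates. Each remaining coordinate forms a block by itself.

Part 2: The path. Let $T=2^\nu p^3-1$, and define

$$j_k(t)=\Big\lfloor\frac t{2^k}+\frac12\Big\rfloor,\qquad\varphi_0(t)=t+\frac12,\qquad\varphi_k(t)=\frac{t+1}{2^k}\quad(k\ge1).$$

On the coordinates of clock $k$ put

$$\pi^t=z_k(j_k(t)),\qquad x^t=16\alpha_k\,\tilde z_k(\varphi_k(t)).$$

On the remaining coordinates put $x^t=0$. The arguments of $z_J$ stay in $[0,p^2]$.

The number $\varphi_k(t)$ is within $\frac12$ of both $j_k(t)$ and $j_k(t+1)$. Hence $x^t$ agrees with $\pi^t$ and $\pi^{t+1}$. Between times $t$ and $t+1$, clock $0$ makes one exchange. Clock $k\ge1$ makes one exactly when $t+1\equiv2^{k-1}\pmod{2^k}$, which holds for at most one $k$. This proves (a).

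Part 3: Condition (b). Let $\tau=s-t\ge1$. By (5.2), every clock contributes a nonnegative amount to $\langle x^s,\pi^s-\pi^t\rangle$. It suffices to find one that contributes at least $\tau$.

Between times $t$ and $s$, clock $k$ advances by $d_k\in\{\lfloor\tau/2^k\rfloor,\lceil\tau/2^k\rceil\}$ steps. Let $X_k$ be the squared distance between its two rankings. If $X_k>2$, these rankings are not neighbors, and (5.3) shows that the clock contributes at least $4\alpha_kX_k$. Put $\tau_k=2^{k+1}r_k$, so that $\tau_0=2$ and $\tau_{k+1}\le4\tau_k$.

- Case I: $\tau=1$. Since $z_0(s+1)\ne z_0(s-1)$, (5.3) applies to clock $0$, which contributes at least $8$.
- Case II: $\tau_k\le\tau<\tau_{k+1}$ with $k<J$. Then $2r_k\le d_k\le8r_k$, so $X_k>2r_k^2$ by (5.5). Clock $k$ contributes at least $8\alpha_kr_k^2=4\tau_k\ge\tau$.
- Case III: $\tau\ge\tau_J$. Then $d_J\ge2p$ and $d_J\ge\tau/2^{J+1}$. By (5.6), $X_J\ge pd_J/2>2$. Clock $J$ contributes at least $2^{J+1}d_J\ge\tau$.

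Part 4: Conditions (c) and (d). All implied constants are absolute. Centering does not increase norms. So with $\tau=|s-t|$, (5.5) and (5.6) give

$$\frac{\|x^s-x^t\|^2}{256}\le\sum_{k<J}\min\Big\{\frac{2\tau^2}{r_k^2},\,256\cdot4^k\Big\}+2^{\nu+1}\tau .$$

For $k\le\nu$, the minimum is at most the geometric mean $\sqrt{512}\,2^k\tau$. These terms sum to $O(2^\nu\tau)$. For $k>\nu$, the two entries are geometric sequences with ratios $\frac14$ and $4$, and their product is $512\cdot4^\nu\tau^2$. These terms also sum to $O(2^\nu\tau)$. Thus $\|x^s-x^t\|^2=O(2^\nu\tau)$.

Next, $\|x^t\|^2=O(\sum_k\alpha_k^2r_k^3)=O(4^\nu p^3)=O(2^\nu T)$. Every clock contributes a nonnegative amount to $\langle x^t,\pi^t\rangle$, and clock $J$ contributes at least

$$16\cdot2^\nu\Big(\frac{p(4p^2-1)}6-\frac12\Big)\ge2^\nu p^3>T .$$

So (c) and (d) hold with $\Gamma=C_02^\nu$, for an absolute constant $C_0\ge1$.

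Part 5: Choice of parameters. Let $C=99C_0$. Take the largest integer $\nu$ with $C\rho^22^\nu\le\kappa$, and the largest power of two $p\le K/40$. Then $0\le\nu\le K/36$ and $p\ge2$, so $18\nu+20p\le K$. Lemma 5 gives a loss with condition number at most $\kappa$ and

$$N\ge2^\nu p^3\ge\frac{\kappa}{2C\rho^2}\Big(\frac K{80}\Big)^3 .\qquad∎$$

## 6 Conclusion

The factorial bound behind the finite convergence theorem of [7] is exact for general convex losses. Under coordinatewise smoothness and restricted strong convexity, it is replaced by a polynomial bound that does not depend on the size of the data or the starting point. For evenly spaced and multi-level weights the worst case has order $\kappa K^3$. We do not know whether the bound for repeated weights is sharp, or whether quadratic losses can attain the lower bound.
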